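# Best of Two: A short proof that conformal two-sample tests tolerate weak classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A conformal classifier two-sample test compares distributions $p$ and $q$ by ranking the score of a draw from $q$ among the scores of $m$ draws from $p$. The ideal score is the density ratio $r=p/q$, but only an estimate is available. How much does this cost? The main theorem of Bansal, Chen and Scott (2025) states that an $L^2(q)$ error of $\varepsilon$ raises the expected conformal p-value by $O(\varepsilon^{2/3})$, under a low noise condition and for large $m$. We prove it in three displayed lines, by letting each score choose the better of two draws from $q$. The proof gives the stronger bound $\varepsilon$, for every $m$, with ties allowed and with no noise condition. With three draws, the same argument gives their theorem on the test with a shared calibration set. As a complement, we show that the best exponent under their noise condition is $8/5$.

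## 1. Introduction

Two-sample testing asks whether two collections of observations come from the same distribution. One way to decide is to train a classifier to separate them, and then examine its held-out accuracy (Lopez-Paz and Oquab, 2017) or the ranks of its scores (Clémençon et al., 2009). Hu and Lei (2024) turn such ranks into conformal p-values, with an estimated density ratio as the score. These p-values are uniform under the null whatever the score. Under the alternative, their shift toward zero depends on its quality.

Bansal, Chen and Scott (2025), henceforth BCS, quantify this dependence in their Theorem 3.5. Their proof lets $m\to\infty$ and expresses the loss through the events on which a pair is misranked. It then truncates, bounds one part by the noise condition and the other by the Cauchy–Schwarz and Markov inequalities, and optimizes the truncation level. The resulting constant involves the second moment of $r$.

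The shortest earlier route we know goes through bipartite ranking. Clémençon et al. (2008) give an exact formula for the loss in area under the ROC curve (AUC) as an integral over misranked pairs. Agarwal (2014, Theorem 11) states it with a further term for ties. Bounding the integrand on those pairs controls the loss by the $L^1$ error of the class probabilities (Clémençon and Robbiano, 2011; Agarwal, 2014, Corollary 12). Converting probabilities to ratios then bounds the AUC loss of a nonnegative estimate $\hat r$ by $2\,\mathbb E_q|\hat r-r|$. A linear rate is therefore implicit in that literature, and we do not claim it as new. See also the remark on plug-in rules in Clémençon et al. (2021, Section 4).

**Summary of contributions.** We give a proof that needs no formula for the loss, no separate treatment of misranked and tied pairs, and no passage through class probabilities. It also needs none of the limits or truncations of BCS. Draw two points from $q$ and let a score choose one. Then:

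1. The AUC of the score is half the mean of $r$ at the chosen point.
2. Choosing by $\hat r$ instead of $r$ loses at most the sum of the two estimation errors.

For the oracle score, the first fact is the identity $\mathrm{AUC}(r)=\frac12\mathbb E\max\{r(Y_1),r(Y_2)\}$, found in Hajek and Kang (2022, Proposition 5). The second is the usual comparison behind plug-in rules and empirical risk minimization (Devroye et al., 1996, Chapters 2 and 8). The simplification comes from using the first fact for every score, so that the second applies directly.

The whole proof is in Appendix A.1, which can be read immediately after Section 2. The other two appendices apply the same idea to further results and are not needed for it.

**A toy example.** On $\{0,1\}$, let $q(1)=\lambda$ and $p(1)=2\lambda$, with $0<\lambda<\frac12$. Then $r(1)-r(0)=1/(1-\lambda)$. Suppose that $\hat r(0)=r(0)$, but that $\hat r(1)$ lies just below $r(0)$.

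Two draws from $q$ differ with probability $2\lambda(1-\lambda)$, and on that event $\hat r$ chooses the wrong one. The mean of $r$ at the chosen point falls by $2\lambda$, so the AUC falls by $\lambda$. The $L^1(q)$ error is just above $\lambda/(1-\lambda)$. For small $\lambda$, almost all of the estimation error is therefore paid in AUC. Theorem 3.1 shows that nothing worse can happen.

## 2. Preliminaries

**Notation.** Let $p$ and $q$ be distributions on $\mathcal X$ with density ratio $r=dp/dq$. Thus $p\ll q$ and $\mathbb E_q r=1$, as in the proof of BCS. A *score* is a measurable function $s:\mathcal X\to\mathbb R$. The estimate $\hat r$ is a fixed score; if it was trained on independent data, we condition on those data. We write $e=r-\hat r$ for its error. For independent $X\sim p$ and $\tilde X\sim q$, set

$$
\mathrm{AUC}(s)=\mathbb P[s(X)>s(\tilde X)]+\tfrac12\,\mathbb P[s(X)=s(\tilde X)].
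$$

**The conformal p-value.** Take calibration points $X_1,\dots,X_m\sim p$, a test point $\tilde X\sim q$ and $\xi\sim\mathrm{Unif}[0,1]$, all independent. The conformal p-value of $s$ (Vovk et al., 2005) is

$$
U_s=\frac{1}{m+1}\Big(\xi+\sum_{i=1}^m\big[\mathbb I\{s(X_i)<s(\tilde X)\}+\xi\,\mathbb I\{s(X_i)=s(\tilde X)\}\big]\Big). \tag{1}
$$

The first $\xi$ accounts for the tie of the test point with itself. We abbreviate $U=U_r$ and $\hat U=U_{\hat r}$.

## 3. The uniform test: scores as selection rules

The uniform test computes independent copies of (1), each with its own calibration set, and checks them for uniformity. BCS measure the signal lost through estimation by $\mathbb E[\hat U]-\mathbb E[U]$.

### 3.1. Robustness without a noise condition

**Theorem 3.1 (Cost of an estimated score).** *For every score $\hat r$ and every $m\ge1$,*

$$
0\le\mathbb E[\hat U]-\mathbb E[U]\le\frac{m}{m+1}\,\mathbb E_q|\hat r-r|.
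$$

*In particular, if $\mathbb E_q[(\hat r-r)^2]\le\varepsilon^2$, then*

$$
\mathbb E[\hat U]-\mathbb E[U]\le\min\{\varepsilon,1\}\le\varepsilon^{2/3}.
$$

The second statement contains Theorem 3.5 of BCS. Their implied constant can be taken to be one, and both their noise condition and their lower bound on $m$ can be dropped. The toy example shows that the factor $m/(m+1)$ cannot be reduced. The proof is in Appendix A.1.

### 3.2. What the noise condition adds

Let $Z=r(Y_1)-r(Y_2)$ for independent $Y_1,Y_2\sim q$. Assumption 3.4 of BCS asks that $Z$ have a density bounded by some $B$ on an interval $[-t_0,t_0]$. It implies the following condition, with $C=\max\{2B,1/t_0\}$.

**Assumption 3.2 (Few near-ties).** $\mathbb P(|Z|\le t)\le Ct$ for all $t>0$.

**Proposition 3.3 (The optimal exponent).** *Under Assumption 3.2, if $\mathbb E_q[(\hat r-r)^2]\le\varepsilon^2$, then for every $m\ge1$,*

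$$
\mathbb E[\hat U]-\mathbb E[U]\le7\,C^{3/5}\varepsilon^{8/5}.
$$

*Conversely, there are triples $(p,q,\hat r)$ with arbitrarily small $L^2(q)$ error $\varepsilon>0$ for which $Z$ has a density bounded by $1$ and $\mathbb E[\hat U]-\mathbb E[U]\ge\varepsilon^{8/5}/16$ for every $m\ge1$.*

Thus the noise condition, though unnecessary for robustness, makes the loss vanish faster than the estimation error. See Appendix A.2 for the proof.

## 4. The multiple test: best of three

BCS also analyze a statistic of Hu and Lei (2024) in which test points $\tilde X_1,\dots,\tilde X_{n_q}\sim q$ share one calibration set $X_1,\dots,X_{n_p}\sim p$.

**Assumption 4.1 (No ties).** $\mathbb P[s(X)=s(\tilde X)]=0$ for $s\in\{r,\hat r\}$.

This follows from the hypotheses of their Theorem 4.2. For $r$, it follows from $\mathbb P(Z=0)=0$ and $p\ll q$. For $\hat r$, they require the number of ties to be $O_p(1)$, and a positive tie probability would make that number diverge.

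Let $\hat F_s(x)$ be the fraction of test points with score below $s(x)$. Let $\hat A_s$ and $\hat v_s$ be the empirical mean and variance of $\hat F_s(X_1),\dots,\hat F_s(X_{n_p})$. Under Assumption 4.1, their statistic is almost surely equal to

$$
\hat T(s)=\frac{\hat A_s-\frac12}{\sqrt{\hat v_s/n_p+1/(12n_q)}}.
$$

**Theorem 4.2 (Shared calibration).** *Put $\Delta_s=\mathrm{AUC}(s)-\frac12$. Suppose that $\Delta_r>0$ and that Assumption 4.1 holds. As $n=\min\{n_p,n_q\}\to\infty$:*

*(i) $\hat T(r)$ is of exact order $\sqrt n\,\Delta_r$ in probability.*

*(ii) For a constant $c$ depending only on $p$ and $q$,*

$$
\left|\frac{\hat T(\hat r)-\hat T(r)}{\hat T(r)}\right|\le c\,\min\{\mathbb E_q|\hat r-r|,\,1\}+o_p(1).
$$

This gives the large-sample statement of Theorem 4.2 of BCS, with $\min\{\varepsilon,1\}$ in place of $\varepsilon^{2/3}$. Changing the score affects both the numerator and the denominator of $\hat T$. A choice between two draws controls the first, and a choice among three controls the second. The proof, in Appendix A.3, uses neither a Hoeffding decomposition nor a central limit theorem.

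## 5. Conclusion

The mean conformal p-value records how well a score chooses between two draws from $q$ when the payoff is $r$. An estimated score can choose wrongly only when its errors cover the difference in payoff. This accounts for the robustness theorem of BCS at every calibration size.

**Limitations.** Like the theorem it strengthens, Theorem 3.1 concerns the mean p-value and does not compare the rejection probabilities of the two tests. The sharpness statements are worst-case over $(p,q)$, and a particular pair may admit a better rate. Theorem 4.2 is asymptotic, with $\hat r$ held fixed.

## Appendix A. Theoretical results

### A.1. Proof of Theorem 3.1

Draw $Y_1,Y_2\sim q$ independently. For a score $s$, let the *winner* $W_s$ be the draw with the larger score, with a fair coin deciding ties. By symmetry, and because weighting by $r(Y_1)$ changes the law of $Y_1$ from $q$ to $p$,

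$$
\mathbb E[r(W_s)]=2\,\mathbb E\big[r(Y_1)\,\mathbb I\{\text{the first draw wins}\}\big]=2\,\mathrm{AUC}(s). \tag{2}
$$

Each winner maximizes its own score. Since $r=\hat r+e$, this gives

$$
0\le r(W_r)-r(W_{\hat r})\le e(W_r)-e(W_{\hat r})\le|e(Y_1)|+|e(Y_2)|, \tag{3}
$$

where the last step holds because $e(W_r)-e(W_{\hat r})$ is either $0$ or $\pm(e(Y_1)-e(Y_2))$.

Each of the $m$ summands in (1) has mean $1-\mathrm{AUC}(s)$. Hence, by (2),

$$
\mathbb E[\hat U]-\mathbb E[U]=\frac{m}{m+1}\cdot\frac12\,\mathbb E\big[r(W_r)-r(W_{\hat r})\big]. \tag{4}
$$

By (3), this lies between $0$ and $\frac m{m+1}\mathbb E_q|e|$. The second statement follows because $\mathbb E_q|e|\le(\mathbb E_q e^2)^{1/2}$ and p-values lie in $[0,1]$. $\square$

### A.2. Proof of Proposition 3.3

Write $L=r(W_r)-r(W_{\hat r})$. By (4), the quantity $\mathbb E[\hat U]-\mathbb E[U]$ lies between $\frac14\mathbb E L$ and $\frac12\mathbb E L$.

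**Upper bound.** Theorem 3.1 covers $\varepsilon=0$, so let $\varepsilon>0$. We split at a level $t>0$, as is customary under margin conditions (Audibert and Tsybakov, 2007; Clémençon and Robbiano, 2011). Put $b_i=2|e(Y_i)|$. We have $L\in\{0,|Z|\}$, and $L\le\max\{b_1,b_2\}$ by (3). Therefore

$$
L\le t\,\mathbb I\{|Z|\le t\}+\sum_{i=1}^2b_i\,\mathbb I\{b_i>t,\ |Z|\le b_i\}.
$$

The first term has mean at most $Ct^2$. For the others, any interval $J$ of length $2b>0$ satisfies

$$
\mathbb P(r(Y_1)\in J)^2=\mathbb P\big(r(Y_1)\in J,\ r(Y_2)\in J\big)\le\mathbb P(|Z|\le2b)\le2Cb.
$$

Since $b_i$ depends only on $Y_i$, it follows that $\mathbb P(|Z|\le b_i\mid Y_i)\le\sqrt{2Cb_i}$ on $\{b_i>t\}$. On that event we also have $b_i^{3/2}\le b_i^2/\sqrt t$. Using $\mathbb E b_i^2\le4\varepsilon^2$, we obtain

$$
\mathbb E L\le Ct^2+8\varepsilon^2\sqrt{2C/t}.
$$

At $t=C^{-1/5}\varepsilon^{4/5}$, the right side equals $(1+8\sqrt2)\,C^{3/5}\varepsilon^{8/5}$. The bound follows because $1+8\sqrt2<14$.

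**Lower bound.** Let $0<a<1$, $\mathcal X=(0,2)$ and $I=[1-a^2,1+a^2]$. Define

$$
q(x)=\frac{1-a}{2}+\frac{\mathbb I\{x\in I\}}{2a},\qquad p(x)=x\,q(x).
$$

The density $q$ is symmetric about $1$, so $p$ is also a density, and $r(x)=x$. By Cauchy–Schwarz, the density of $Z$ is at most $\int q^2=1-a^2/2\le1$. The $q$-mass of $I$ is $w=a+(1-a)a^2\in[a,2a]$.

Let $\hat r(x)=2-x$ on $I$ and $\hat r(x)=x$ elsewhere. Up to a null event, the two winners differ exactly when both draws fall in $I$. Given this, the draws are independent and uniform on $I$, with mean distance $2a^2/3$. Thus

$$
\varepsilon^2:=\mathbb E_q e^2=\tfrac43wa^4\le\tfrac83a^5,\qquad\mathbb E L=\tfrac23w^2a^2\ge\tfrac23a^4.
$$

It follows that $\varepsilon^{8/5}\le\frac83a^4$, and so $\frac14\mathbb E L\ge a^4/6\ge\varepsilon^{8/5}/16$. Letting $a\to0$ makes $\varepsilon$ arbitrarily small. $\square$

### A.3. Proof of Theorem 4.2

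Throughout, $s\in\{r,\hat r\}$ and $\delta=\min\{\mathbb E_q|e|,1\}$. Put $F_s(x)=q\{y:s(y)<s(x)\}$ and $v_s=\operatorname{Var}F_s(X)$, where $X\sim p$.

**Comparing the means and variances.** By Assumption 4.1, $\mathbb E F_s(X)=\mathrm{AUC}(s)$. Equations (2) and (3) give $0\le\Delta_r-\Delta_{\hat r}\le\delta$. Applied to the score $-\hat r$, they also give $-\Delta_{\hat r}\le\Delta_r$. Hence $|\Delta_{\hat r}|\le\Delta_r$.

Now let $W_s$ be the winner among three independent draws from $q$, with ties broken uniformly. A point $X\sim p$ beats two independent draws from $q$ with probability $\mathbb E[F_s(X)^2]$, so the argument for (2) gives

$$
\mathbb E[r(W_s)]=3\,\mathbb E[F_s(X)^2].
$$

Inequality (3) holds with three terms on the right, and $0\le F_s\le1$. Therefore

$$
0\le\mathbb E[F_r(X)^2]-\mathbb E[F_{\hat r}(X)^2]\le\delta.
$$

Since also $0\le\mathrm{AUC}(r)^2-\mathrm{AUC}(\hat r)^2\le2\delta$, we get $|v_r-v_{\hat r}|\le2\delta$.

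**A lower bound on the variances.** Choose $K>0$ with $p\{r>K\}\le\frac14$. The set $N=\{x:q\{s=s(x)\}=0\}$ has $p(N)=1$ by Assumption 4.1. For $Y\sim q$, the randomized probability integral transform of $s(Y)$ is uniform on $[0,1]$, and it equals $F_s(Y)$ when $Y\in N$. So every interval $J$ satisfies

$$
\mathbb P(F_s(X)\in J)\le\tfrac14+K\,q\big(N\cap\{F_s\in J\}\big)\le\tfrac14+K|J|.
$$

Take $J$ of length $1/(4K)$, centered at $\mathbb E F_s(X)$. Then $F_s(X)$ falls outside $J$ with probability at least $\frac12$, so $v_s\ge v_*:=1/(128K^2)$.

**Passing to the statistic.** By the Glivenko–Cantelli theorem, $\sup_x|\hat F_s(x)-F_s(x)|\to0$ almost surely. Together with the law of large numbers, this gives $\hat A_s\to\mathrm{AUC}(s)$ and $\hat v_s\to v_s$ in probability. Put $\tau_s^2=v_s/n_p+1/(12n_q)$. Replacing $v_s$ by $\hat v_s$ changes $\tau_s^2$ by a relative amount of at most $|\hat v_s-v_s|/v_*$. Hence

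$$
\hat T(s)=\frac{\Delta_s+o_p(1)}{\tau_s}.
$$

Because $\min\{v_*,\frac1{12}\}\le n\tau_r^2\le\frac13$, part (i) follows.

For part (ii), we have

$$
\left|\frac{\tau_r}{\tau_{\hat r}}-1\right|\le\left|\frac{\tau_r^2}{\tau_{\hat r}^2}-1\right|\le\frac{|v_r-v_{\hat r}|}{v_{\hat r}}\le\frac{2\delta}{v_*}.
$$

In particular $\tau_r/\tau_{\hat r}$ is bounded. Using $|\Delta_{\hat r}|\le\Delta_r$, we conclude that

$$
\left|\frac{\hat T(\hat r)}{\hat T(r)}-1\right|=\left|\frac{\Delta_{\hat r}}{\Delta_r}\cdot\frac{\tau_r}{\tau_{\hat r}}-1\right|+o_p(1)\le\Big(\frac1{\Delta_r}+\frac2{v_*}\Big)\delta+o_p(1).\qquad\square
$$
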